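# Entropy Plus Excess Loss: A Short Proof of the Cross-Modal Fine-Tuning Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-modal fine-tuning adapts a pre-trained model to a kind of data it has never seen. Tran et al. (2026a) bound the resulting target error by the source error plus three terms: feature alignment, feature-label distortion and target fitting. Their proof carries two label transport plans through one computation, cancels an auxiliary entropy, invokes Kantorovich–Rubinstein duality, and treats the source predictor as exact in one step. We give a proof that does none of these things. At each representation, the target loss is an entropy plus a KL divergence. The chain rule bounds the entropy, convexity bounds the divergence, and one integration gives the theorem. The argument holds for arbitrary source and target predictors.

## 1 Introduction

Models pre-trained on text or images can be fine-tuned on quite different data, such as protein sequences or solutions of differential equations. Methods for doing so combine an alignment of target and source features with a fit to the target labels (Shen et al., 2023; Cai et al., 2024; Ma et al., 2024). Tran et al. (2026a, Theorem 7) account for both operations in one generalization bound, on which they base the RECRAFT algorithm.

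Two terms of that bound are defined by nested optimization. One transport plan between labels minimizes an entropy, and a second minimizes its divergence from the first. The original proof, which is the only one we know of, manipulates both plans at once. This suggests a question:

**Can each term of the bound be obtained separately, from one elementary inequality?**

It can, if the target loss is decomposed before any plan is introduced. The loss is the entropy of the target label plus the excess loss of the predictor. The entropy involves neither the predictor nor the second plan. The excess loss is a divergence between two mixtures with the same weights, so convexity applies to it directly. Our contributions are as follows.

**Theoretical Analysis.** We prove the bound with its original terms and constants, and with no assumption on the accuracy of the source predictor (Section 2 and Appendix A).

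**Comparison.** We identify the steps of the original argument that disappear and the ideas that remain (Section 3).

## 2 Theoretical Analysis

This section fixes the setting and states the theorem. The definitions are those of Tran et al. (2026a).

### 2.1 Problem Setting and Notations

Source data $(\boldsymbol x,z)\sim D_s$ and target data $(\boldsymbol x',z')\sim D_\tau$ have labels in two finite or countable sets. Feature maps $\theta$ and $\phi$ send source and target inputs to a common representation space. On that space, $p_s(z\mid\boldsymbol u)$ and $p_\tau(z'\mid\boldsymbol u)$ are arbitrary probabilistic predictors.

**Definition 1 (Generalized Error).**

$$
\mathrm{err}_s(\theta)\triangleq-\mathbb E_{D_s}\log p_s(z\mid\theta(\boldsymbol x)),\qquad
\mathrm{err}_\tau(\phi)\triangleq-\mathbb E_{D_\tau}\log p_\tau(z'\mid\phi(\boldsymbol x')).
$$

**Definition 2 (Feature Distribution).** Write $D_s^\theta(\boldsymbol u)$ and $D_\tau^\phi(\boldsymbol u)$ for the laws of $\theta(\boldsymbol x)$ and $\phi(\boldsymbol x')$. Write $D_s^\theta(z\mid\boldsymbol u)$ and $D_\tau^\phi(z'\mid\boldsymbol u)$ for the conditional laws of the labels given these features.

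The losses at a representation $\boldsymbol u$ are

$$
\ell_s(\boldsymbol u)\triangleq-\mathbb E_{D_s^\theta(z\mid\boldsymbol u)}\log p_s(z\mid\boldsymbol u),\qquad
\ell_\tau(\boldsymbol u)\triangleq-\mathbb E_{D_\tau^\phi(z'\mid\boldsymbol u)}\log p_\tau(z'\mid\boldsymbol u).
$$

Conditioning on the features gives

$$
\mathrm{err}_s(\theta)=\mathbb E_{D_s^\theta(\boldsymbol u)}[\ell_s(\boldsymbol u)],\qquad
\mathrm{err}_\tau(\phi)=\mathbb E_{D_\tau^\phi(\boldsymbol u)}[\ell_\tau(\boldsymbol u)].\tag{1}
$$

As the original statement presupposes, the conditional laws are specified at every $\boldsymbol u$, and the functions being integrated are measurable. Losses may be infinite, with $0\cdot\infty=0$. Logarithms are natural.

### 2.2 Main Result

**Theorem 3 (Informal Statement).** *The target error exceeds the source error by at most the sum of feature alignment, feature-label distortion and target fitting.*

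The three terms are defined next.

**Definition 4 (Feature Alignment).** Let $\Delta$ consist of the metrics $\delta$ on the representation space with a constant $\tau_\delta$ such that $|\ell_s(\boldsymbol u)-\ell_s(\boldsymbol v)|\le\tau_\delta\,\delta(\boldsymbol u,\boldsymbol v)$ for all $\boldsymbol u,\boldsymbol v$. Set

$$
\mathbf{FA}(\phi,\theta)\triangleq\inf_{\delta\in\Delta}\tau_\delta\,W_\delta(D_\tau^\phi,D_s^\theta),\qquad
W_\delta(D_\tau^\phi,D_s^\theta)\triangleq\inf_\pi\mathbb E_{(\boldsymbol u,\boldsymbol v)\sim\pi}[\delta(\boldsymbol u,\boldsymbol v)],
$$

where $\pi$ ranges over couplings of the target and source feature distributions.

A *plan* $\Lambda$ assigns a distribution $\Lambda(\cdot\mid z)$ on target labels to each source label $z$. Below, $\mathbb E_z$ averages over $z\sim D_s^\theta(\cdot\mid\boldsymbol u)$.

**Definition 5 (Feature-Label Distortion).** Let $C^*_{\boldsymbol u}$ consist of the plans with $\mathbb E_z\Lambda(\cdot\mid z)=D_\tau^\phi(\cdot\mid\boldsymbol u)$. Set

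$$
\mathbf{FLD}(\boldsymbol u)\triangleq\min_{\Lambda\in C^*_{\boldsymbol u}}\mathbb E_z\,\mathbb H[\Lambda(\cdot\mid z)],
$$

and let $\Lambda^+_{\boldsymbol u}$ be any minimizer.

**Definition 6 (Target Fitting).** Let $C_{\boldsymbol u}$ consist of the plans with $\mathbb E_z\Lambda(\cdot\mid z)=p_\tau(\cdot\mid\boldsymbol u)$. Set

$$
\mathbf{TF}(\boldsymbol u)\triangleq\inf_{\Lambda\in C_{\boldsymbol u}}\mathbb E_z\,\mathbb{KL}\big(\Lambda^+_{\boldsymbol u}(\cdot\mid z)\,\big\|\,\Lambda(\cdot\mid z)\big).
$$

**Theorem 7 (Formal Statement; Tran et al., 2026a).** *For all feature maps $\theta,\phi$ and all predictors $p_s,p_\tau$,*

$$
\mathrm{err}_\tau(\phi)\le\mathrm{err}_s(\theta)+\mathbf{FA}(\phi,\theta)+\mathbb E_{D_\tau^\phi(\boldsymbol u)}\big[\mathbf{FLD}(\boldsymbol u)+\mathbf{TF}(\boldsymbol u)\big].\tag{2}
$$

Appendix A contains the proof, which consists of justifying and then integrating the line

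$$
\ell_\tau(\boldsymbol u)=
\underbrace{\mathbb H\big[D_\tau^\phi(\cdot\mid\boldsymbol u)\big]}_{\le\ \ell_s(\boldsymbol u)+\mathbf{FLD}(\boldsymbol u)}
+\underbrace{\mathbb{KL}\big(D_\tau^\phi(\cdot\mid\boldsymbol u)\,\big\|\,p_\tau(\cdot\mid\boldsymbol u)\big)}_{\le\ \mathbf{TF}(\boldsymbol u)}.
$$

This also shows what each term does. The sum $\mathrm{err}_s+\mathbf{FA}+\mathbb E[\mathbf{FLD}]$ bounds the least error that any predictor can achieve from the features $\phi$. The term $\mathbb E[\mathbf{TF}]$ bounds the excess of $p_\tau$ over that optimum. The two stages of RECRAFT aim to reduce these two quantities in turn.

## 3 Systematic Analysis of the Existing Proof

Appendix A of Tran et al. (2026a) adds and subtracts the source label entropy, averaged over target features. This writes $\mathrm{err}_\tau-\mathrm{err}_s$ as a sum of two signed terms, $\mathbf A$ and $\mathbf B$.

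**The term A.** The original proof expands the target conditional through one plan and the predictor through another. It bounds the predictor's mixture below by one summand, cancels the added entropy, and splits the remaining cross-entropy between the plans. It then optimizes both plans inside the expectation over features.

We replace this computation with two independent one-line estimates. No auxiliary term is introduced, no mixture is expanded inside a logarithm, and no plan has to be selected under an integral. The single-summand idea survives only in its textbook form, $\mathbb H[Z']\le\mathbb H[Z,Z']$.

**The term B.** The original proof replaces $\log D_s^\theta(z\mid\boldsymbol u)$ with $\log p_s(z\mid\boldsymbol u)$, on the grounds that the two are close in practice, and then applies duality. This replacement is not an identity in general, although Gibbs' inequality shows that it errs in the harmless direction.

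We use Gibbs' inequality explicitly. We also work from the definition of $W_\delta$, since only the elementary direction of duality is relevant. Our proof adds only nonnegative quantities, so infinite losses need no separate treatment.

**The term TF.** Appendix B of Tran et al. (2026a) already relates $\mathbf{TF}$ to the divergence of the predictor from the target conditional. It asserts that the two are equal, and uses this to evaluate the bound and support the algorithm, but not to prove the theorem. We do not rely on that assertion. The rows of its proposed minimizer need not sum to one, and equality can fail.

For example, let both label conditionals be $(\frac12,\frac12)$, let $\Lambda^+$ be the identity, and let $p_\tau=(\frac34,\frac14)$. Every plan in $C_{\boldsymbol u}$ has $\Lambda(2\mid2)\le\frac12$. Hence $\mathbf{TF}\ge\frac12\log2$, whereas the divergence is $\frac12\log\frac43$. We need only the inequality $\mathbb{KL}\le\mathbf{TF}$, which we prove directly.

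## 4 Related Works

### 4.1 Transfer Across Label Sets

Tran et al. (2019, Theorem 1) bound the empirical target loss by the source loss plus the conditional entropy of target labels given source labels, for two tasks on the same inputs. Their proof already uses the single-summand estimate described in Section 3. Nguyen et al. (2020) develop a related transferability score from the source model's predictions. The decomposition of cross-entropy and the entropy inequalities used here are classical (Cover and Thomas, 2006).

### 4.2 Transfer Across Feature Distributions

Controlling a Lipschitz loss by a Wasserstein distance is standard in domain adaptation (Redko et al., 2017; Shen et al., 2018). Our last step is the usual proof of the easy direction of Kantorovich–Rubinstein duality (Villani, 2008). Mehra et al. (2024) combine a reweighted reference loss, a conditional label entropy and a Wasserstein term in one bound. Tran et al. (2026b) give a companion to Theorem 7 for knowledge distillation, with a different label term in place of $\mathbf{FLD}+\mathbf{TF}$.

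## 5 Limitations and Future Works

The theorem is due to Tran et al. (2026a), and our contribution is only a shorter and complete route to it. Like the original, our proof concerns population losses with discrete labels. It does not address the estimation of the three terms from samples, or the accuracy of the surrogates that RECRAFT optimizes.

## 6 Conclusion

Splitting the target loss into entropy and excess loss separates the two transport problems in the cross-modal fine-tuning bound. Feature-label distortion then comes from the chain rule, target fitting from convexity, and feature alignment from the Lipschitz condition.

# Supplementary Materials

## A Proof of Theorem 7

We use Gibbs' inequality, the chain rule and the convexity of KL divergence, all stated and proved in Appendix B. Fix $\boldsymbol u$, and abbreviate $t=D_\tau^\phi(\cdot\mid\boldsymbol u)$ and $p=p_\tau(\cdot\mid\boldsymbol u)$. Then

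$$
\ell_\tau(\boldsymbol u)=\mathbb H[t]+\mathbb{KL}(t\,\|\,p).\tag{3}
$$

**1. Bounding the entropy.** Draw $Z\sim D_s^\theta(\cdot\mid\boldsymbol u)$ and then $Z'\sim\Lambda^+_{\boldsymbol u}(\cdot\mid Z)$. By Definition 5, $Z'\sim t$ and $\mathbb H[Z'\mid Z]=\mathbf{FLD}(\boldsymbol u)$. The chain rule and Gibbs' inequality give

$$
\mathbb H[t]\le\mathbb H[Z]+\mathbb H[Z'\mid Z]\le\ell_s(\boldsymbol u)+\mathbf{FLD}(\boldsymbol u).\tag{4}
$$

**2. Bounding the divergence.** We have $t=\mathbb E_z\Lambda^+_{\boldsymbol u}(\cdot\mid z)$, and $p=\mathbb E_z\Lambda(\cdot\mid z)$ for every $\Lambda\in C_{\boldsymbol u}$. By convexity,

$$
\mathbb{KL}(t\,\|\,p)\le\inf_{\Lambda\in C_{\boldsymbol u}}\mathbb E_z\,\mathbb{KL}\big(\Lambda^+_{\boldsymbol u}(\cdot\mid z)\,\big\|\,\Lambda(\cdot\mid z)\big)=\mathbf{TF}(\boldsymbol u).\tag{5}
$$

**3. Integrating.** For $\delta\in\Delta$ and all $\boldsymbol u,\boldsymbol v$, Eqs. (3)–(5) and the Lipschitz condition yield

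$$
\ell_\tau(\boldsymbol u)\le\ell_s(\boldsymbol v)+\tau_\delta\,\delta(\boldsymbol u,\boldsymbol v)+\mathbf{FLD}(\boldsymbol u)+\mathbf{TF}(\boldsymbol u).
$$

Average over any coupling $\pi$ of $\boldsymbol u\sim D_\tau^\phi$ and $\boldsymbol v\sim D_s^\theta$. All terms are nonnegative, so Eq. (1) gives

$$
\mathrm{err}_\tau(\phi)\le\mathrm{err}_s(\theta)+\tau_\delta\,\mathbb E_\pi[\delta(\boldsymbol u,\boldsymbol v)]+\mathbb E_{D_\tau^\phi(\boldsymbol u)}\big[\mathbf{FLD}(\boldsymbol u)+\mathbf{TF}(\boldsymbol u)\big].
$$

Taking the infimum over $\pi$ and $\delta$ proves Eq. (2). ∎

## B Technical Background on Entropy

The following facts are standard (Cover and Thomas, 2006, Chapter 2). We include proofs that cover countable label sets and infinite values.

For distributions $a,b$, write $\mathbb H[a]=-\sum_i a_i\log a_i$ and $\mathbb{KL}(a\|b)=\sum_i a_i\log(a_i/b_i)$. Terms with $a_i=0$ are zero, and a KL term with $a_i>0=b_i$ is $+\infty$. Since $\log x\ge1-1/x$, each KL term is at least $a_i-b_i$. Its negative parts are therefore summable, and the series may be rearranged. Termwise addition gives $-\sum_i a_i\log b_i=\mathbb H[a]+\mathbb{KL}(a\|b)$, which is Eq. (3).

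**Gibbs' inequality.** $\mathbb H[a]\le-\sum_i a_i\log b_i$.

*Proof.* $\mathbb{KL}(a\|b)\ge\sum_i(a_i-b_i)=0$. ∎

**Chain rule, in inequality form.** $\mathbb H[Z']\le\mathbb H[Z]+\mathbb H[Z'\mid Z]$.

*Proof.* Take negative logarithms in $\Pr(z')\ge\Pr(z)\Pr(z'\mid z)$ and average over $(Z,Z')$. ∎

**Convexity.** If $a^z,b^z$ are distributions indexed by a discrete random variable $z$, then $\mathbb{KL}(\mathbb E_z a^z\,\|\,\mathbb E_z b^z)\le\mathbb E_z\,\mathbb{KL}(a^z\|b^z)$.

*Proof.* Fix $i$, and put $A=\mathbb E_z a_i^z$ and $B=\mathbb E_z b_i^z$. If $A,B>0$, then $\log x\ge1-1/x$ gives

$$
a_i^z\log\frac{a_i^z}{b_i^z}\ \ge\ a_i^z\log\frac AB+a_i^z-\frac AB\,b_i^z .
$$

Averaging yields $\mathbb E_z[a_i^z\log(a_i^z/b_i^z)]\ge A\log(A/B)$. If $A$ or $B$ is zero, this last inequality holds by the conventions above. Sum over $i$. ∎
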